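# Asymptotically Efficient Allocation Rules for Restless Multi-armed Bandits with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers bandit problems in which every option keeps evolving, by an unknown law, whether or not it is sampled. Logarithmic regret against the best single option is known for several such classes, typically with a leading constant that grows with the memory of the rewards. We show that memory need not affect this constant. One randomized rule, which is told nothing about the dynamics, attains the Burnetas–Katehakis constant of independent rewards. It does so for all finite irreducible hidden Markov chains, for all stationary processes with summable strong mixing coefficients, and along almost every path of every ergodic process. For slower mixing we determine the additional number of suboptimal samples up to a factor $(\ln n)^{o(1)}$. For observed finite Markov chains with positive transition matrices, we also find and attain the optimal sampling constant of every instance.

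## I. Introduction

In a *Multi-Armed Bandit* (MAB) problem an agent repeatedly selects one of several options and sees only the reward of that option. When rewards are independent over time, the cost of learning is known exactly. Lai and Robbins [1] showed that a suboptimal option must be sampled logarithmically often, and they identified the constant. Burnetas and Katehakis [2] extended this to general families of distributions. Honda and Takemura [3] attained the constant for arbitrary bounded rewards. Anantharam, Varaiya and Walrand [4] developed the corresponding theory for *rested* Markov options, which move only when sampled.

Options such as radio channels are instead *restless*: they also move while unobserved. Competing with the best dynamic policy then has a worst-case cost of order $\sqrt n$, up to logarithms [5]. Much of the literature therefore studies the *weak regret*, measured against the best single option. Tekin and Liu [6] and Liu, Liu and Zhao [7] obtain logarithmic weak regret given bounds on parameters of the chains. Without such bounds, [7] comes arbitrarily close to logarithmic order. Gafni and Cohen [8] improve the dependence on the parameters, and Oksanen and Koivunen [9] argue for logarithmic order using a recency-based index. The papers [10], [11] treat mixing processes with known bounds on the mixing coefficients.

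Randomized rules offer another route. Seldin and Slivkins [12] obtain polylogarithmic regret when cumulative rewards separate linearly. Zimmert and Seldin [13] obtain logarithmic regret under a self-bounding condition, and Allesiardo, Féraud and Maillard [14] shuffle the sampling order to cope with drifting means. None of these results gives the optimal constant. To our knowledge it has remained open whether that constant must deteriorate with the memory of the rewards, and what the restless counterpart of [4] is.

Our starting point is an idea of Madhushani, Maithripala and Leonard [15]. For rewards generated by a linear dynamic system, they compare the sample mean with the *time average of the expected rewards over the steps at which the option was sampled*. The estimator then needs no model of the dynamics. Since the target depends on the sampling times, they assume that one option is best at every step.

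We apply this idea to the realized rewards and choose the sampling times at random within long blocks. The average over the sampled steps then tracks the average over the whole block, even when the options keep changing places. We combine this with short tests that discard old evidence, so that a misleading initial period has only an additive cost. The comparison of a leader with challengers goes back to [1], and the retesting of discarded options appears in [16]. Our test statistic uses the dual formula of [3], in the martingale form used in [17]. No theorem of [15] is needed.

Section II states the problem. Section III gives the rules, their guarantees and the lower bounds. Section IV gives examples, and the appendix contains the proofs.

## II. Restless Multi-Armed Bandit Problem

There are $k\ge2$ options, and option $i$ has reward $X_i^t\in[0,1]$ at step $t\ge1$. The array $X$ is not influenced by the agent and is independent of the agent's randomization. Different options may be dependent. At step $t$ the agent selects $\varphi_t$ and observes $X^t_{\varphi_t}$. Let $T_i(n)=\sum_{t\le n}\mathbb I_{\{\varphi_t=i\}}$.

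**Assumption 1.** There are nonrandom laws $\nu_i$, with means $\mu_i<1$, such that $n^{-1}\sum_{t\le n}\delta_{X_i^t}\to\nu_i$ weakly, almost surely.

By Birkhoff's theorem, this convergence holds for every stationary ergodic process. It also holds for many deterministic sequences.

Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Option $i$ is *suboptimal* if $\Delta_i>0$. If the optimal option $i^*$ is unique, the weak regret is

$$R_n=E\sum_{t=1}^n\big(X^t_{i^*}-X^t_{\varphi_t}\big).$$

For finite irreducible chains this differs by $O(1)$ from $n\mu^*-E\sum_tX^t_{\varphi_t}$. Statements about $R_n$ assume that $i^*$ is unique. Statements about $T_i(n)$ do not.

Divide time into blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Let $F_i^j$ be the empirical law of all the rewards of option $i$ in $B_j$, observed or not, and write $F(f)=\int f\,dF$. Block $j$ is *$\varepsilon$-good* if $|F_i^j(f)-\nu_i(f)|\le\varepsilon$ for all $i$ and all 1-Lipschitz $f$. The *settling time* is

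$$\tau_\varepsilon(n)=\max\big(\{1\}\cup\{2^{j+1}:\ 2^j\le n,\ \text{block } j \text{ is not } \varepsilon\text{-good}\}\big).$$

Under Assumption 1, $\sup_n\tau_\varepsilon(n)<\infty$ almost surely. One of our results uses the following stronger condition, which still prescribes no rate.

**Assumption 2.** For every $i$ and every Lipschitz $f$,

$$\lim_{d\to\infty}\ \sup_{s\ge0}\Big\|E\Big(\frac1d\sum_{t=s+1}^{s+d}f(X_i^t)\,\Big|\,X_i^1,\dots,X_i^s\Big)-\nu_i(f)\Big\|_\infty=0 .$$

This holds for finite irreducible hidden Markov chains, periodic or not, from any initial state. It also holds for stationary $\phi$-mixing processes, however slowly they mix.

For suboptimal $i$ let

$$K_i=\inf\{\mathrm{KL}(\nu_i,\nu'):\ \nu'\text{ a law on }[0,1]\text{ with mean}>\mu^*\},\qquad c^*=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}.$$

We use the dual formula of [3]:

$$K_i=\max_{0\le\lambda\le1}\nu_i\big(\ln g_\lambda(\cdot,\mu^*)\big)\in(0,\infty),\qquad g_\lambda(x,m)=1-\lambda+\lambda\frac{1-x}{1-m}. \tag{1}$$

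A rule is *consistent* on a family of problems if $E(T_i(n))=o(n^a)$ for all $a>0$, on every problem in the family and for every suboptimal $i$. For i.i.d. rewards, consistent rules satisfy $\liminf R_n/\ln n\ge c^*$ [2].

## III. Asymptotic Allocation Rules for the Restless Problem

Define

$$b(j)=\lceil(\ln(j+2))^{2/5}\rceil,\qquad w(j)=b(j)^2,\qquad \theta(j)=\ln\big(b(j)\,2^{w(j)+4}\big).$$

Put $L(n)=4^{w(\lfloor\log_2n\rfloor)}$. Since $w(j)=o(\ln j)$, we have $L(n)=(\ln n)^{o(1)}$.

**Definition 1.** The *audit rule* runs in consecutive cycles, each with a *leader*. The first cycle starts at the least $j\ge4$ with $2^j\ge kj^2$. Option 1 is selected until then and is the first leader.

A cycle starting at block $j$ uses $b=b(j)$, $w=w(j)$ and $\theta=\theta(j)$. It consists of $w$ audit blocks followed by one election block. Every option other than the leader starts the cycle as a *challenger*.

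1. In each block, every remaining challenger receives $b$ steps in an audit, or $j^2$ steps in the election. The leader receives the rest. The steps of the block are arranged in uniformly random order.
2. The leader's *score* $m^l$ in block $l$ is its total observed reward there divided by $2^l+1$.
3. After an audit block, challenger $i$ is dismissed for the rest of the cycle if
$$\max_{\lambda\in\{0,1/b,\dots,(b-1)/b\}}\ \sum\ln g_\lambda(X_i^t,m^{l(t)})\ \ge\ \theta .$$
The sum runs over its samples in the current cycle, and $l(t)$ is the block containing $t$.
4. In the election block, each remaining challenger is scored by its sample mean in that block. The option with the highest score, the leader included, becomes the next leader.

**Remark 1.** A cycle multiplies time by about $2^w$. It therefore suffices to overlook a wrong leader with probability slightly below $2^{-w}$. This costs about $w\ln2/K_i$ samples of option $i$, and these costs add up to $\ln n/K_i$. Only the name of the leader passes from one cycle to the next.

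**Theorem 1.** Fix laws $\nu_1,\dots,\nu_k$ with $\mu^*<1$, and fix $\delta>0$. There are $\varepsilon>0$ and $C<\infty$, depending only on these, such that for every deterministic reward array, every $n$ and every suboptimal $i$, the audit rule satisfies

$$E(T_i(n))\le(1+\delta)\frac{\ln n}{K_i}+CL(n)\tau_\varepsilon(n),\qquad R_n\le(1+\delta)c^*\ln n+CL(n)\tau_\varepsilon(n).$$

For random rewards we apply this conditionally on $X$. Recall that the strong mixing coefficient of a process at lag $d$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$. It is taken over all $t$, all events $A$ determined by steps up to $t$, and all events $B$ determined by steps from $t+d$ on.

**Theorem 2.** Consider the audit rule and the bounds

$$\limsup_{n\to\infty}\frac{E(T_i(n))}{\ln n}\le\frac1{K_i}\quad(\Delta_i>0),\qquad \limsup_{n\to\infty}\frac{R_n}{\ln n}\le c^*. \tag{2}$$

1. Under Assumption 1, (2) holds almost surely when expectations are conditioned on $X$.
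2. Under Assumption 2, (2) holds unconditionally.
3. Suppose each $X_i^t$ has law $\nu_i$, and each option has strong mixing coefficients at most $\alpha(d)\le1/4$. Then the bounds of Theorem 1 hold unconditionally with $1+\sum_{d=1}^n\alpha(d)$ in place of $\tau_\varepsilon(n)$. In particular, (2) holds if $\sum_d\alpha(d)<\infty$.

Both terms in part 3 are needed. To state this, call rewards *held* if $X_i^t=Z_i^{c_i(t)}$, where the $Z_i^r$ are independent with laws $\nu_i$, and the integer-valued clocks $c_i(t)$ are independent of $Z$. This class includes i.i.d. rewards and independent stationary two-state chains with nonnegative correlation.

**Theorem 3.**

1. Fix any law for the clocks. A rule that is consistent on the resulting family of held rewards satisfies $\liminf E(T_i(n))/\ln n\ge1/K_i$ for every suboptimal $i$.
2. Let $\alpha(d)\le1/4$ decrease to zero. There are two problems as in Theorem 2(3), each with two Bernoulli options of means $1/3$ and $2/3$, with the following property. For every rule and every $n$, the expected number of suboptimal samples is at least $\frac1{18}\sum_{d=1}^n\alpha(d)$ on one of them.

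**Remark 2.** Randomization is necessary for Theorem 1. Suppose a deterministic rule samples option 2 only $o(n)$ times on the constant rewards $(1/2,0)$. Raise every unobserved reward of option 2 to $3/4$. The rule acts as before and has linear regret, although Assumption 1 holds.

### A. Estimating Time Averages

The following classical fact (see [18]) replaces independence of the rewards.

**Lemma 1.** Fix the rewards. If $U$ is a uniformly random $s$-element subset of $B_l$ and $h\ge0$, then

$$E\prod_{t\in U}h(X_i^t)\le F_i^l(h)^s .$$

Now draw such subsets independently from several blocks, with $N$ elements in total. If $|f|\le M$ and $F_i^l(f)\ge a$ in each of these blocks, then for $\eta>0$,

$$\Pr\Big(\sum f(X_i^t)\le N(a-\eta)\Big)\le e^{-N\eta^2/(2M^2)}.$$

The first statement is Maclaurin's inequality. The second follows by taking $h=e^{-zf}$ and applying Hoeffding's lemma and Markov's inequality.

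### B. Observed Markov Options

An agent who knows that the rewards are Markov may also use the last observation to time the next one. We determine exactly what this is worth.

Let $\mathcal S\subset[0,1]$ be a known finite set with at least two points. Let $\mathcal P$ be the set of transition matrices on $\mathcal S$ with positive entries. The options are independent chains with unknown matrices $P_i\in\mathcal P$ and fixed initial laws. For $P\in\mathcal P$, let $\mu(P)$ be its stationary mean, and let every row of $P^\infty$ be its stationary law.

A *design* $q(d\mid s)$ is a law for the lag $d\in\{1,2,\dots,\infty\}$ until the next sample, given the last observed value $s$. Let $\sigma$ be the stationary law of the matrix $\sum_dq(d\mid s)P^d(s,s')$. Put $\omega(s,d)=\sigma(s)q(d\mid s)$ and

$$I(q,P,m)=\inf_{P'\in\mathcal P:\ \mu(P')>m}\ \sum_{s,d}\omega(s,d)\,\mathrm{KL}\big(P^d(s,\cdot),P'^d(s,\cdot)\big),\qquad I_i=\sup_qI(q,P_i,\mu^*).$$

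The design $d\equiv\infty$ shows that $I_i\ge K_i$. The max–min form and the test below follow the sequential design approach of Chernoff [19] and Graves and Lai [20].

**Definition 2.** The *Markov audit rule* adds one block at the start of each cycle. As before, $j$ is the index of the cycle's first block. The leader is selected throughout the first half of this block, and $m$ is its sample mean there. In the second half the challengers are probed in turn, and the leader fills all other steps. A probe has three stages.

1. Sample the challenger at $b$ consecutive steps. Estimate $\widehat P\in\mathcal P$ from the transition counts, after adding one to each count.
2. Choose $\hat q$ to maximize $I(q,\widehat P,m)$ over $\mathcal Q_b$. This is the finite set of designs on $\{1,\dots,b,\infty\}$ whose probabilities are multiples of $1/b$.
3. Take up to $b^3$ further samples with lags drawn from $\hat q$, waiting $j$ steps when the lag is $\infty$. Stop and dismiss the challenger as soon as
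$$Z=\inf_{P'\in\mathcal P:\ \mu(P')>m}\ \sum\ln\frac{\widehat P^d(s,s')}{P'^d(s,s')}\ \ge\ \theta,$$
where the sum is over the triples $(s,d,s')$ observed in this stage.

The remaining challengers enter the audit and the election, which ignore the probe data. The first cycle starts late enough for all probes to fit.

**Theorem 4.** Every rule consistent on $\mathcal P^k$ satisfies $\liminf E(T_i(n))/\ln n\ge1/I_i$ for each suboptimal $i$. The Markov audit rule satisfies $\lim E(T_i(n))/\ln n=1/I_i$ on every instance.

**Remark 3.** Our lower bounds concern sample counts. For weak regret, $c^*$ is the best constant that depends only on the marginal laws, since i.i.d. rewards are included. A rule that predicts a particular process can have smaller, even negative, weak regret. Also, $b(j)$ grows very slowly, so we make no claim about performance at moderate horizons.

## IV. Example: Fading Channels and Seasonal Options

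Consider independent channels with rewards in $\{0,1\}$. At each step channel $i$ keeps its state with probability $a_i<1$. Otherwise it draws a new Bernoulli state of mean $\mu_i\in(0,1)$. These rewards are held and satisfy Assumption 2. By Theorems 2 and 3, the optimal number of samples of a suboptimal channel is

$$(1+o(1))\frac{\ln n}{\mathrm{kl}(\mu_i,\mu^*)}$$

for all values of the $a_i$, where $\mathrm{kl}$ is the Bernoulli divergence.

For $\mu_i=0.5$ and $\mu^*=0.6$ this is about $49\ln n$. If the channel were rested, only a fraction $1-a_i$ of its samples would be new draws. For $a_i=0.999$, the proof of Theorem 3(1) would then force a thousand times as many samples.

Next let the rewards be independent Bernoulli variables with means

$$\gamma_i^t\big(\mu_i+A_i\cos(\omega_it+\psi_i)\big)\in[0,1],\qquad 0<\omega_i<2\pi .$$

As in [15], the deterministic factor $\gamma_i^t\in\{0,1\}$ marks availability. Suppose it vanishes on a set of density zero. The expected block averages converge to $\mu_i$, so Hoeffding's inequality gives $\sup_nE(\tau_\varepsilon(n))<\infty$, and (2) follows from Theorem 1. The frequencies are unknown, the best option may change with the season, and any option may be unavailable on $o(n)$ steps.

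## V. Conclusion

Random sampling within blocks lets an agent estimate time averages without a model of the dynamics. Combined with tests that retain no old evidence, it attains the optimal constant of the i.i.d. problem for a wide class of restless options. The memory of the rewards enters only through an additive term, which is necessary up to a factor $(\ln n)^{o(1)}$. For observed Markov options, the same cycle structure attains the exact sampling constant of each instance.

## Appendix

### Proof of Theorem 1

Let $\Delta$ be the smallest positive $\Delta_i$, and put $\kappa_i=K_i/\sqrt{1+\delta}$.

*Step 1: one cycle.* We find $\varepsilon$ and $j_*$ such that a cycle that starts at $j\ge j_*$ and has only $\varepsilon$-good blocks satisfies the following, conditionally on the past.

- **(a)** If its leader is suboptimal, the next leader is suboptimal with probability at most $2^{-w-3}$.
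- **(b)** If its leader is optimal, the next leader is suboptimal with probability at most $4^{-j}$.
- **(c)** If its leader is optimal, each suboptimal $i$ is sampled at most $w\ln2/\kappa_i$ times in expectation.

We may draw sampling times for every nonleader in every block, and hand those of dismissed options to the leader. This does not change the rule, and it makes the drawn subsets independent across blocks.

Take $\varepsilon<\Delta/4$. The leader's score differs from its block average by at most $kj^22^{-j}$. For large $j$ it is therefore within $2\varepsilon$ of the leader's long-run mean.

By Lemma 1, every challenger's election score is also within $2\varepsilon$ of its long-run mean, except with probability

$$e_j=2k\,e^{-\varepsilon^2j^2/2}=o(4^{-j}).$$

Outside this event, an election that contains an optimal option is won by an optimal option. This proves (b).

For (a), fix an optimal option $i$. All the leader's scores are at most $\mu^*-\varepsilon$, and $g_\lambda(x,m)$ is nondecreasing in $m$. Hence

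$$\prod g_\lambda(X_i^t,m^{l(t)})\le\prod g_\lambda(X_i^t,\mu^*-\varepsilon).$$

Each block average of option $i$ is at least $\mu^*-\varepsilon$, so $F_i^l(g_\lambda(\cdot,\mu^*-\varepsilon))\le1$. By Lemma 1, the right side is a nonnegative supermartingale indexed by the audit blocks, with initial value one.

Ville's inequality and a union bound over $\lambda$ show that $i$ is dismissed with probability at most $be^{-\theta}=2^{-w-4}$. The probability in (a) is thus at most $2^{-w-4}+e_j$, which suffices for large $j$.

For (c), note that the function maximized in (1) is concave in $\lambda$ and vanishes at zero. Its supremum over $(0,1)$ is therefore $K_i$. By continuity in $m$, there are $\eta>0$, $m_0<\mu^*$ and $\lambda_i\in(0,1)$ such that every suboptimal $i$ satisfies

$$\nu_i\big(\ln g_{\lambda_i}(\cdot,m_0)\big)>\kappa_i+3\eta .$$

Let $f=\ln g_\lambda(\cdot,m_0)$ with $\lambda=\lfloor b\lambda_i\rfloor/b$. Since $g_\lambda\ge1-\lambda_i$, this function is bounded and Lipschitz, uniformly in $b$. For small $\varepsilon$ and large $j$, every block of the cycle then has $m^l\ge m_0$ and $F_i^l(f)\ge\kappa_i+2\eta$.

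Put $r_0=\lceil\theta/(b(\kappa_i+\eta))\rceil$. This is $O(b)$, so $r_0\le w$ for large $j$. If $i$ survives $r\ge r_0$ audit blocks, the sum of $f$ over its $rb$ samples is below $\theta\le rb(\kappa_i+\eta)$. By Lemma 1 this has probability at most $e^{-\beta rb}$, for a constant $\beta>0$.

The expected number of samples of $i$ in the cycle is therefore at most

$$br_0+b\sum_{r\ge r_0}e^{-\beta rb}+j^2e^{-\beta b^3}=\frac{w\ln2}{\kappa_i+\eta}+O(b).$$

Here the election term tends to zero because $b^3\ge(\ln j)^{6/5}$. Since $b=o(w)$, this proves (c).

*Step 2: summing over cycles.* This step uses only (a)–(c) and the fact that a cycle has between $w$ and $w+2$ blocks.

Put $J=\lfloor\log_2n\rfloor$, $W=w(J)$ and $\tau=\tau_\varepsilon(n)$. Rewards after block $J$ do not affect the claim. Replace them in each block by equally spaced quantiles of $\nu_i$. After enlarging $j_*$, all such blocks with index at least $j_*$ are good.

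Let cycle $u$ start at the deterministic index $j_u$, and write $w_u=w(j_u)$. Let $u_0$ be the first cycle with $j_u\ge j_*$ and $2^{j_u}\ge\tau$. Properties (a)–(c) hold from $u_0$ on. The preceding cycle, if there is one, starts before time $2^{j_*}\tau$. Hence

$$\min\{n,2^{j_{u_0}}\}\le C2^W\tau . \tag{3}$$

This proves the theorem if $j_{u_0}>J$, so assume $j_{u_0}\le J$.

Let $p_u$ be the probability that cycle $u$ has a suboptimal leader, and put $y_u=2^{j_u}p_u$. For $u\ge u_0$, (a) and (b) give

$$y_{u+1}\le2^{j_u+w_u+2}\big(2^{-w_u-3}p_u+4^{-j_u}\big)=\tfrac12y_u+2^{w_u+2-j_u}.$$

The last terms are summable, so $\sum_{u\ge u_0}y_u\le2^{j_{u_0}+1}+C$.

Consider the cycles $u\ge u_0$ that start by time $n$. By (3), those with a suboptimal leader have expected total length at most

$$2^{W+2}\sum_{u\ge u_0}y_u\le C4^W\tau .$$

By (c), those with an optimal leader sample $i$ at most $(J+W)\ln2/\kappa_i$ times in expectation. Adding (3) gives

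$$E(T_i(n))\le\frac{\ln n}{\kappa_i}+CL(n)\tau .$$

*Step 3: weak regret.* The number $N_i^l$ of steps given to option $i$ in block $l$ is fixed when the block begins. Each step then goes to $i$ with probability $N_i^l/2^l$. The conditional expected regret of a complete good block is therefore at most $\sum_{i\ne i^*}(\Delta_i+2\varepsilon)N_i^l$.

Apply this to the completed cycles $u\ge u_0$ that have an optimal leader. Charge one for every other suboptimal sample. By Step 2, and by (c) for the last cycle, these charges total $O(L(n)\tau)$ in expectation. Thus

$$R_n\le\sum_{i\ne i^*}\frac{\Delta_i+2\varepsilon}{\kappa_i}\ln n+CL(n)\tau .$$

Taking $2\varepsilon\le(\sqrt{1+\delta}-1)\Delta$ completes the proof. ∎

### Proof of Theorem 2

Part 1 follows from Theorem 1, since $\tau_\varepsilon(n)$ is almost surely bounded and $L(n)=o(\ln n)$.

For the other parts, take a finite $\varepsilon/4$-net, in the supremum norm, of the 1-Lipschitz functions that vanish at zero. A block that is not good has a deviation above $\varepsilon/2$ for some $f$ in the net. Therefore

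$$E(\tau_\varepsilon(n))\le1+\sum_{i,f}\ \sum_{2^j\le n}2^{j+1}\Pr\big(|F_i^j(f)-\nu_i(f)|>\varepsilon/2\big). \tag{4}$$

For part 2, choose a power of two $d$ for which the error in Assumption 2 is at most $\varepsilon/4$ on the net. Split $B_j$ into segments of length $d$. Azuma's inequality for the conditionally centered segment averages bounds the probability in (4) by $2\exp(-c2^j)$, for some $c>0$. Hence (4) is bounded in $n$.

For part 3, put $Y_t=f(X_i^t)-\nu_i(f)$, so that $|Y_t|\le1$, and set $\alpha(0)=1/4$. We use the standard fourth moment argument. Variables bounded by one and separated by a lag $d$ have covariance at most $4\alpha(d)$ in absolute value [21].

Take $t_1\le t_2\le t_3\le t_4$, with successive gaps $d_1,d_2,d_3$ and largest gap $d$. Splitting at that gap gives

$$|E(Y_{t_1}Y_{t_2}Y_{t_3}Y_{t_4})|\le4\alpha(d)+16\alpha(d_1)\alpha(d_3).$$

A block of length $N=2^j$ contains at most $3N(d+1)^2$ such quadruples with largest gap $d$. Markov's inequality now yields

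$$N\Pr\big(|F_i^j(f)-\nu_i(f)|>\varepsilon/2\big)\le\frac C{N^2}\sum_{d<N}(d+1)^2\alpha(d)+\frac CN\Big(\sum_{d<N}\alpha(d)\Big)^2 .$$

Sum over the powers of two $N\le n$. The first terms total at most $C\sum_{d<n}\alpha(d)$. The second terms total at most

$$C\sum_{d<n}\frac{\alpha(d)}{d+1}\sum_{d'\le d}\alpha(d')\le C\sum_{d<n}\alpha(d).$$

Substituting in (4) proves part 3. ∎

### Proof of Theorem 3

Suppose option $i$ is suboptimal in one problem and uniquely optimal in another. Let $\mathbb P_n$ and $\mathbb P_n'$ be the laws of the history up to step $n$, and let $A=\{T_i(n)>n/2\}$. For a consistent rule, $\mathbb P_n(A)+\mathbb P'_n(A^c)=o(n^{a-1})$ for all $a>0$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}(\mathbb P_n,\mathbb P'_n)}$. Hence

$$\mathrm{KL}(\mathbb P_n,\mathbb P'_n)\ge(1-o(1))\ln n. \tag{5}$$

For part 1, replace $\nu_i$ by a law $\nu'$ with mean above $\mu^*$, and include the clocks in the history. Each sample of $i$ either repeats a known value or reveals a new draw. The chain rule gives $\mathrm{KL}(\mathbb P_n,\mathbb P'_n)\le E(T_i(n))\,\mathrm{KL}(\nu_i,\nu')$. Apply (5) and take the infimum over $\nu'$.

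For part 2, let $D\ge1$ be an integer with $\Pr(D>d)=\alpha(d)/2$ for $d\ge1$. Use the clocks $c_i(t)=\max\{t,D\}$, with Bernoulli means $(2/3,1/3)$ in one problem and $(1/3,2/3)$ in the other.

To check the mixing condition, let $A$ depend on steps up to $t$, and let $B$ depend on steps from $t+d$ on. Let $B'$ be the event $B$ evaluated on $Z$, and put $G=\{D<t+d\}$. The events $B$ and $B'$ agree on $G$, and $A\cap G$ is independent of $B'$. Therefore

$$|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le2\Pr(G^c)\le\alpha(d).$$

In both problems, the event $\{D\ge t,\ Z_1^D=Z_2^D=1\}$ has probability $\frac29\Pr(D\ge t)\ge\alpha(t)/9$. On it all rewards up to step $t$ equal one, so the rule acts identically in the two problems. The two probabilities of a suboptimal choice at step $t$ thus add up to at least $\alpha(t)/9$. Summing over $t\le n$ proves the claim. ∎

### Proof of Theorem 4

Fix a suboptimal $i$ and write $P=P_i$. Let $p>0$ be the least entry of $P$. Every entry of every $P^d$ is at least $p$.

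*Step 1: lower bound.* Let $a_n(s,d)$ be the expected number of samples of $i$, up to step $n$, whose preceding sample was taken $d$ steps earlier and showed $s$. For $P'\in\mathcal P$ with $\mu(P')>\mu^*$, the chain rule and (5) give

$$\sum_{s,d}a_n(s,d)\,\mathrm{KL}\big(P^d(s,\cdot),P'^d(s,\cdot)\big)\ge(1-o(1))\ln n. \tag{6}$$

The first sample contributes only $O(1)$. The divergences in (6) are bounded and continuous at $d=\infty$. In particular, $E(T_i(n))\to\infty$.

Take a subsequence realizing $\liminf E(T_i(n))/\ln n$ along which $a_n/E(T_i(n))$ converges weakly to a probability law $\omega$ on the compact space $\mathcal S\times\{1,2,\dots,\infty\}$.

The sum $\sum_{s,d}a_n(s,d)P^d(s,s')$ is the expected number of observations of $s'$, excluding the first sample. The sum $\sum_da_n(s',d)$ is the same expectation, excluding the last sample. They differ by at most one. Hence the state marginal of $\omega$ is stationary for the design $q(d\mid s)=\omega(d\mid s)$.

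Pass to the limit in (6), and then take the infimum over $P'$. This gives the lower bound $1/I(q,P,\mu^*)\ge1/I_i$.

*Step 2: finite designs suffice.* Let $0<\kappa''<I_i$. We claim that $\max_{q\in\mathcal Q_b}I(q,P,m)>\kappa''$ for all large $b$ and all $m$ near $\mu^*$.

Choose $q$ with $I(q,P,\mu^*)>\kappa''$. Form $q_b\in\mathcal Q_b$ by rounding down the probabilities of the lags up to $b$ and putting the remaining mass at $\infty$. The associated laws $\omega_b$ converge pointwise to $\omega$.

If the claim fails, then along a subsequence there are $P_b'\in\mathcal P$ with $\liminf\mu(P_b')\ge\mu^*$ whose $\omega_b$-weighted divergence is at most $\kappa''+o(1)$. Pass to limits $P'$ and $\pi'$ of these matrices and their stationary laws. Then $\pi'P'=\pi'$, and $\pi'$ has mean at least $\mu^*$. By Fatou's lemma, the $\omega$-weighted divergence of $P'$ is at most $\kappa''$, where the rows of $P'^\infty$ are read as $\pi'$. In particular, the row $P'^d(s,\cdot)$ is positive whenever $\omega(s,d)>0$.

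We may take $P'$ to be irreducible and aperiodic.

- If $\omega$ charges only $d=\infty$, replace every row of $P'$ by the positive vector $\pi'$.
- If $\omega$ charges only finite lags, every state leads to all states.
- If $\omega$ charges both, then $\pi'>0$, so all states are recurrent. One of them leads to all states.

In the last two cases $P'$ is irreducible, and a positive row in one of its powers rules out periodicity.

Let $\xi$ be a positive law on $\mathcal S$ with mean above $\mu^*$. For $0<z<1$, the pair law

$$(1-z)\pi'(s)P'(s,s')+z\,\xi(s)\xi(s')$$

has equal marginals. It defines a matrix $P'_z\in\mathcal P$ with $\mu(P'_z)>\mu^*$, and $P'_z\to P'$ as $z\to0$.

Some power $P'^{d_0}$ is positive. The entries of $(P'_z)^d$ are therefore bounded below, uniformly in $d\ge d_0$ and small $z$. By dominated convergence, the weighted divergence of $P'_z$ tends to that of $P'$. Thus $I(q,P,\mu^*)\le\kappa''$, a contradiction.

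*Step 3: length of a probe.* Fix $0<\kappa<\kappa'<\kappa''<I_i$, and let $m$ be near $\mu^*$. Write

$$\rho_{q,P}(s,d,s')=\omega(s,d)P^d(s,s'),\qquad H(\rho,P')=-\sum\rho(s,d,s')\ln P'^d(s,s').$$

Then $I(q,P,m)=\inf_{P'}H(\rho_{q,P},P')-H(\rho_{q,P},P)$. All terms of $H$ are nonnegative, and $H(\rho_{q,P},P)\le\ln(1/p)$.

Suppose that $\tilde\rho$ is entrywise within a factor $1\pm\eta$ of $\rho_{q,P}$, and that every $\widehat P^d$ is entrywise within a factor $1\pm\eta$ of $P^d$. For $\eta\le1/2$ it follows that

$$(1-\eta)I(q,P,m)-C\eta\ \le\ \inf_{P'}H(\tilde\rho,P')-H(\tilde\rho,\widehat P)\ \le\ (1+\eta)I(q,P,m)+C\eta, \tag{7}$$

where $C$ depends only on $p$.

A transition matrix with entries at least $p$ contracts total variation by a factor at most $1-p$. Hence, as $\widehat P\to P$, the ratios $\widehat P^d/P^d$ and $\rho_{q,\widehat P}/\rho_{q,P}$ tend to one on their supports, uniformly in $d$ and $q$. The first stage of the probe reaches any fixed accuracy except with probability $O(e^{-cb})$.

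Put $N=\lceil\theta/\kappa'\rceil$, which is of order $b^2$, and imagine the third stage continued for $N$ samples. The observed values form a chain with transition probabilities at least $p$. Its state frequencies therefore concentrate exponentially in $N$, uniformly in $\hat q$.

The pairs $(d,s')$ that follow successive visits to $s$ are i.i.d., and each possible pair has probability at least $p/b$. Waiting $j$ steps in place of $\infty$ changes these probabilities by a factor $1+o(1)$. By multiplicative Chernoff bounds, the empirical law of the triples is within a factor $1\pm\eta$ of $\rho_{\hat q,P}$, except with probability $O(be^{-cb})$.

Apply (7) with $\tilde\rho=\rho_{q,\widehat P}$, both for the design from Step 2 and for $\hat q$. The choice of $\hat q$ gives $I(\hat q,P,m)\ge\kappa''-O(\eta)$. Apply (7) once more with the empirical law. For small fixed $\eta$, this gives $Z\ge N\kappa'\ge\theta$.

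The probe therefore dismisses $i$ within $b+N$ samples, except with probability $O(be^{-cb})$.

*Step 4: properties (a)–(c).* Condition on the past at the start of a cycle. By the Azuma argument in the proof of Theorem 2, all its blocks are good and $m$ is within $\varepsilon$ of the leader's long-run mean, except with probability $O(e^{-c2^j})$. The audit and election estimates in the proof of Theorem 1 thus hold with this additional error. This gives (b).

With an optimal leader, the expected number of samples of $i$ is at most

$$b+N+O(b^4e^{-cb})+j^2e^{-\beta b^3}+o(1).$$

For large $j$ this is below $w\ln2/\kappa$, which gives (c).

For (a), let the leader be suboptimal and let $P_*$ be the matrix of an optimal option. Outside the exceptional event, $\mu(P_*)>m$. The probe of this option then satisfies

$$e^Z\le\prod\frac{\widehat P^d(s,s')}{P_*^d(s,s')}.$$

Each factor has conditional mean one if $d$ is finite, and at most $1+Ce^{-cj}$ if $d=\infty$. By Ville's inequality, the probe dismisses the option with probability at most $(1+Ce^{-cj})^{b^3}e^{-\theta}=o(2^{-w})$. Adding the audit and election errors gives $2^{-w-4}+o(2^{-w})$, which proves (a).

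Step 2 of the proof of Theorem 1 now applies with $\tau=1$. It yields $E(T_i(n))\le\ln n/\kappa+O(L(n))$, so the rule is consistent. Letting $\kappa\uparrow I_i$ and using Step 1 completes the proof. ∎
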